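# The Price of Calibrating Heavy-tailed Noise in Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear contextual bandits whose noise is independent of the contexts and has only a finite $(1+\delta)$-th moment. Under the arm optimality condition, existing Huber-type policies force $O(\log T)$ pulls and otherwise avoid arms known to be inferior. We ask whether such arms are worth pulling, and how often.

We answer this question for every context distribution in the model. Huber regression with an auxiliary intercept determines the parameter of each optimal arm at the root-$n$ rate in all directions but one. Contexts lying off a certain affine hyperplane are informative about the remaining direction, and this information may have to be bought by pulling the arm where it loses. The trade-off gives an explicit one-dimensional variational formula. A single policy attains the formula on every instance, and no policy improves on it throughout a neighborhood of any instance, up to factors polynomial in the sparsity and $\log(dT)$.

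The formula yields a continuum of optimal rates. Unless a sparse combination of the features is constant, the regret is $\widetilde O(T^{2/3})$ for every $\delta>0$, and $\widetilde O(\sqrt T)$ under the usual margin condition. These rates are sharp for $\delta\le 1/2$ and $\delta\le 1/3$, respectively. Below these thresholds, policies that make only logarithmically many clearly inferior pulls lose a power of $T$.

## 1 Introduction

A *contextual bandit* policy chooses an action for each arriving individual and sees only the outcome of that action. In the linear model, exploration can be nearly free. If the contexts on which an arm clearly wins have a well-conditioned Gram matrix, then serving those contexts is enough to learn the arm. With light-tailed noise and a margin condition, $O(\log T)$ forced pulls give polylogarithmic regret (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020).

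This design has been carried over to noise with a finite $(1+\delta)$-th moment. Kang and Kim (2023) combine forced sampling with adaptive Huber regression (Sun, Zhou and Fan, 2020) and obtain regret $O(\sqrt d\,T^{1/(1+\delta)}(\log dT)^{\delta/(1+\delta)})$. Vu (2025) develops Huber-Lasso deviation bounds for the sparse model. The exponent $1/(1+\delta)$ is optimal in the worst case (Bubeck, Cesa-Bianchi and Lugosi, 2013; Shao et al., 2018; Tajdini, Scarlett and Jamieson, 2025). So is the corresponding regression rate when the noise may depend on the covariates (Tajdini et al., 2026). Faster rates are available if the noise is symmetric (Zhong et al., 2021) or if the objective is a quantile (Wen, Li and Zheng, 2026).

We keep the mean objective, allow arbitrary skewness, and work in the model of Vu (2025). Two features of that model prompt our question. The noise is independent of the contexts, so a robust loss has the same bias at every context. The eigenvalue condition concerns the *uncentered* Gram matrix, so a linear function of the features may be constant on the region where an arm wins. That function is then confounded with the bias, although pulls made elsewhere could separate the two. **How much regret should a policy spend on such pulls, and what regret results?**

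Several ideas behind the answer are known. Skewness of independent errors affects only the intercept of a robust regression (Carroll and Welsh, 1988), a fact that Wang et al. (2021) use to tune Huber regression. Paying for informative inferior actions underlies the asymptotic theory of Graves and Lai (1997), Lattimore and Szepesvári (2017) and Hao, Lattimore and Szepesvári (2020), as well as the $T^{2/3}$ rate in partial monitoring (Bartók et al., 2014). The closest mechanism is that of Gaucher, Carpentier and Giraud (2022), who obtain $T^{2/3}$ regret for a finite linear bandit whose Gaussian feedback has an unknown group bias. In our problem the rewards are unbiased, and the bias is created by robust estimation. We also seek a finite-time answer for each context distribution.

**Contributions and Organization.** We prove three results.

(a) **A regret formula for every instance.** We define an explicit quantity $\Phi_T$ and give a policy that attains it without knowing the context distribution (Theorem 3.1). A matching lower bound holds near every instance (Theorem 3.2). Neither theorem needs a margin condition.

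(b) **A continuum of sharp exponents.** The worst-case exponent $1/(1+\delta)$ is replaced by $\min\{1/(1+\delta),(1+\sigma)/(2+\sigma)\}$, where $\sigma\in[0,1]$ measures the price of information. We also give the exponents under a margin condition (Corollary 3.1).

(c) **Necessity of polynomial exploration.** In a two-dimensional example with the usual margin condition and $\delta=1/5$, the optimal regret is $\widetilde\Theta(\sqrt T)$. Every policy with polylogarithmically many clearly inferior pulls has worst-case regret $\Omega(T^{2/3})$ there (Corollary 3.2).

These results are statistical. Our policy is not computationally efficient, and we do not optimize polynomial factors in the sparsity.

Section 2 gives the model, the estimation bounds and the algorithm. Section 3 states the regret bounds. Appendices A and B contain the proofs.

## 2 Problem Formulation

### 2.1 Sparse linear contextual bandit and the price of information

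There are $K\ge2$ arms and $T\ge3$ rounds. The contexts $X_t\in\mathbb R^d$ are i.i.d. from an unknown law $\mathcal P_X$. After seeing $X_t$, the policy pulls an arm $a_t$ and observes $Y_t=Y_{a_t,t}$, where

$$Y_{a,t}=X_t^{\mathrm T}\beta_a+\varepsilon_{a,t}.$$

Define the advantage, the gap and the expected regret by

$$G_a(x)=x^{\mathrm T}\beta_a-\max_{j\ne a}x^{\mathrm T}\beta_j,\qquad \Delta_a(x)=(-G_a(x))_+,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}(X_t).$$

The following assumptions are those of Vu (2025), after rescaling and renaming constants.

**Assumption 2.1** (Parameters and contexts). We have $\|X\|_\infty\le1$, and each $\beta_a$ belongs to $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le b\}$, where $s,b\ge1$.

**Assumption 2.2** (Heavy-tailed noise). The $\varepsilon_{a,t}$ are independent of each other and of the contexts. They satisfy $\mathbb E\varepsilon_{a,t}=0$ and $\mathbb E|\varepsilon_{a,t}|^{1+\delta}\le1$ for some $\delta\in(0,1]$. Their laws may vary with both $a$ and $t$.

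**Assumption 2.3** (Arm optimality). There are $h,\gamma\in(0,1]$ and a partition $[K]=K_{\rm opt}\cup K_{\rm sub}$ with the following properties.

(i) If $a\in K_{\rm sub}$, then $G_a(X)<-h$ almost surely.

(ii) If $a\in K_{\rm opt}$ and $U_a=\{x:G_a(x)>h\}$, then $\mathbb E[XX^{\mathrm T}\mathbb 1_{U_a}(X)]\succeq\gamma I_d$.

For a function $f$ of the context, possibly built from data, $\mathbb Ef$ denotes its integral against $\mathcal P_X$. Put $\Lambda=Ksb\log(dT)/\gamma$. We write $A\lesssim B$ if $A\le\Lambda^CB$ for an absolute constant $C$. We fix a sufficiently large absolute constant $C_1$, then a sufficiently large absolute constant $C_2$, and set

$$\omega=\Lambda^{C_1},\qquad L=\Lambda^{C_2},\qquad n_0=\big\lceil (L^2/h)^{1+1/\delta}\big\rceil .$$

For $a\in K_{\rm opt}$, fix a best sparse approximation of the constant function on $U_a$, and its residual:

$$w_a\in\operatorname*{argmin}_{\|w\|_0\le2s}\mathbb E\big[(1-X^{\mathrm T}w)^2\mathbb 1_{U_a}\big],\qquad r_a(x)=1-x^{\mathrm T}w_a.\tag{2.1}$$

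The function $x^{\mathrm T}w_a$ is an orthogonal projection of $1$ in $L^2(U_a)$, so $\gamma\|w_a\|_2^2\le1$. Hence $\|w_a\|_1\le W:=\sqrt{2s/\gamma}$ and $|r_a|\le1+W$.

**Definition 2.1** (Loss and information). For $u\in\mathbb R^d$ and $\rho\ge0$, let

$$H_a(u)=\mathbb E\big(|X^{\mathrm T}u|-|G_a(X)|\big)_+,\qquad J_a(\rho)=\sup\big\{\mathbb E[q\,r_a^2]:\ \mathbb E[q\,\Delta_a]\le\rho\big\},$$

where the supremum is over measurable $q:\mathbb R^d\to[0,1]$. The function $H_a$ is defined for all arms, and $J_a$ for $a\in K_{\rm opt}$.

Thus $H_a(u)$ measures the loss per round from misjudging $\beta_a$ by $u$. It is convex and even, and it vanishes at zero. The function $J_a(\rho)$ is the information that a regret of $\rho$ per round can buy, with $q(x)$ the probability of pulling $a$ at $x$. It is nondecreasing and at most $(1+W)^2$.

**Definition 2.2** (Regret formula). Let $e_1,\dots,e_d$ be the standard basis, and set

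$$\eta_a(n,\rho)=\min\big\{n^{-\delta/(1+\delta)},\ (nJ_a(\rho))^{-1/2}\big\},$$

$$\Phi_a(n)=n\max\Big\{\max_{l\le d}H_a(Ln^{-1/2}e_l),\ \ \inf_{\rho\ge0}\big[\rho+H_a\big(L\eta_a(n,\rho)w_a\big)\big]\Big\}.\tag{2.2}$$

Let $\Phi_T$ be the maximum of $\Phi_a(n)$ over $a\in K_{\rm opt}$ and $n_0\le n\le T$, with $\Phi_T=0$ if $T<n_0$.

The first term in (2.2) is the loss from ordinary root-$n$ errors. The second balances the amount spent on exploration against the loss that remains in the direction $w_a$. Only the second term involves $\delta$.

### 2.2 Tail inequalities for Huber regression with an auxiliary intercept

Divide time into epochs $I_0,I_1,\dots$ of lengths $n_k=2^kn_0$, stopping at $T$. During epoch $k$, arm $a$ is pulled with probability $\pi_{a,k}(X_t)$, using fresh randomization. The functions $\pi_{a,k}$ are determined by earlier epochs.

Let $\ell_\tau$ be the Huber loss, defined by $\ell_\tau(0)=0$ and $\ell'_\tau(y)=\operatorname{sign}(y)\min\{|y|,\tau\}$. For a completed epoch, put $\tau=2b+4$, $\tau_k=n_k^{1/(1+\delta)}$ and

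$$\mathcal L_{a,k}(\theta,c)=\frac1{n_k}\sum_{t\in I_k:\,a_t=a}\ell_\tau(Y_t-X_t^{\mathrm T}\theta-c),\qquad g_{a,k}(\theta)=\frac1{n_k}\sum_{t\in I_k:\,a_t=a}X_t\big\{\ell'_{\tau_k}(Y_t)-X_t^{\mathrm T}\theta\big\}.$$

The parameter $\tau$ does not grow with the sample size, and the intercept $c$ absorbs the resulting bias. We call $(\theta,c)\in\Theta\times[-2,2]$ *plausible* if

$$\mathcal L_{a,k}(\theta,c)\le\min_{\Theta\times[-2,2]}\mathcal L_{a,k}+\frac{\omega}{n_k}\qquad\text{and}\qquad\|g_{a,k}(\theta)\|_\infty\le\omega n_k^{-\delta/(1+\delta)}.\tag{2.3}$$

**Proposition 2.1.** Fix an arm $a$ and a completed epoch $k$. There is $c^*\in[-2,2]$ such that, conditionally on earlier epochs, the following statements hold with probability at least $1-T^{-3}$.

(i) The pair $(\beta_a,c^*)$ is plausible.

(ii) Every plausible pair $(\theta,c)$ satisfies

$$\mathbb E\big[\pi_{a,k}\{X^{\mathrm T}(\theta-\beta_a)+c-c^*\}^2\big]\le\frac{16\omega}{n_k},\qquad\big\|\mathbb E[\pi_{a,k}XX^{\mathrm T}](\theta-\beta_a)\big\|_\infty\le2\omega n_k^{-\delta/(1+\delta)}.$$

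The next proposition is deterministic. It shows that the first bound in (ii) leaves only the direction $w_a$ unresolved.

**Proposition 2.2.** Let $a\in K_{\rm opt}$ and $\mathbb 1_{U_a}/K\le\pi\le1$. Suppose that $\|u\|_0\le2s$, $v\in\mathbb R$ and $\mathbb E[\pi(X^{\mathrm T}u+v)^2]\le\lambda^2$, where $\lambda>0$. Then

$$\|u+vw_a\|_1\lesssim\lambda,\qquad |v|\lesssim\|u\|_1+\lambda,\qquad\|u\|_1\lesssim|v|+\lambda,\qquad\|u\|_1^2\,\mathbb E[\pi r_a^2]\lesssim\lambda^2.$$

### 2.3 Calibrated Huber bandit algorithm

For $\theta\in\Theta^K$, let $\Delta_a^\theta$ be the gap computed with $\theta$ in place of $\beta$. We measure the disagreement between two parameter lists by

$$D_{\theta,\theta'}(x)=\max_a\big(\Delta_a^\theta(x)-4\Delta_a^{\theta'}(x)\big)_+ .$$

The algorithm follows the familiar rent-or-buy principle: it spends as much on exploration as its present uncertainty could cost. It directs this budget to the contexts with the best estimated ratio of information to gap. Below, $\widehat{\mathbb E}_k$ is the average over all contexts of epoch $k$.

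---

**Algorithm 1** Calibrated Huber bandit

**Input:** $T,s,b,h,\gamma,\delta$.

Set $\mathcal B_{a,-1}=\Theta$ for all $a$. In epoch $0$, pull arms uniformly at random.

**At the end of epoch $k$:**

1. Let $\mathcal C_{a,k}$ consist of the plausible pairs $(\theta,c)$ with $\theta\in\mathcal B_{a,k-1}$. Let $\mathcal B_{a,k}$ be its projection onto $\theta$, and put $\mathcal B_k=\prod_a\mathcal B_{a,k}$. If $\mathcal B_k$ is empty, play uniformly from then on.

2. For each $a$, choose $(\widehat\beta_a,\widehat c_a)$ and $(\widetilde\beta_a,\widetilde c_a)$ in $\mathcal C_{a,k}$ to maximize $\|\widehat\beta_a-\widetilde\beta_a\|_1$. Define
$$p_a(x)=\Delta_a^{\widehat\beta}(x)+\frac1{n_k},\qquad\varphi_a(x)=\big\{x^{\mathrm T}(\widehat\beta_a-\widetilde\beta_a)+\widehat c_a-\widetilde c_a\big\}^2+\frac1{n_k}.$$

3. Set the budget $\widehat\rho_k=\max_{\theta,\theta'\in\mathcal B_k}\widehat{\mathbb E}_kD_{\theta,\theta'}+3\omega/n_k$.

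4. Put $q_{a,\mu}=\min\{1,(\mu\varphi_a/p_a-1)_+\}$. Let $q_a=q_{a,\mu}$ for the largest $\mu\in[0,6bn_k]$ satisfying $\widehat{\mathbb E}_k[p_aq_{a,\mu}]\le\widehat\rho_k$.

**In each round of epoch $k+1$:** draw $a$ uniformly from $[K]$ and pull it with probability $q_a(X_t)$. Otherwise pull an arm maximizing $X_t^{\mathrm T}\widehat\beta_j$.

---

The sets involved are compact, so the maxima exist. The algorithm is not given $\mathcal P_X$, $w_a$, $H_a$ or $J_a$.

## 3 Regret Analysis

Define the population counterpart of the budget by

$$\rho_k=\max_{\theta,\theta'\in\mathcal B_k}\mathbb ED_{\theta,\theta'}.$$

It is nonincreasing in $k$ because the sets $\mathcal B_k$ are nested. The first result shows that the algorithm obtains the accuracy that this budget can buy.

**Proposition 3.1.** With probability at least $1-1/T$, for all $a\in K_{\rm opt}$ and all completed epochs $k+1\ge1$,

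$$\beta_a\in\mathcal B_{a,k+1}\qquad\text{and}\qquad\max_{\theta,\theta'\in\mathcal B_{a,k+1}}\|\theta-\theta'\|_1\lesssim\eta_a\big(n_{k+1},\rho_k+1/n_k\big).$$

**Theorem 3.1** (Upper bound). Under Assumptions 2.1–2.3, Algorithm 1 satisfies

$$R_T\le C\,(K\Phi_T\log T+bn_0)$$

for an absolute constant $C$.

**Theorem 3.2** (Lower bound near every instance). Let $(\mathcal P_X,\beta)$ satisfy Assumptions 2.1 and 2.3. Fix $a\in K_{\rm opt}$ and $n_0\le n\le T$. There are three instances with context law $\mathcal P_X$ and the following properties.

(i) Their parameters differ from $\beta$ only in arm $a$, by $2s$-sparse vectors of $\ell_1$-norm at most $2LWn^{-\delta/(1+\delta)}\le h/2$.

(ii) They satisfy Assumptions 2.1–2.3 with $(3s,b+1,h/2,\gamma)$ in place of $(s,b,h,\gamma)$. The noise of each arm is i.i.d. over time.

(iii) Every policy has $R_T\ge c\,\Phi_a(n)/L^2$ on at least one of them, where $c>0$ is absolute.

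Take $a$ and $n$ attaining $\Phi_T$, and let $R_T^*$ be the minimax regret over these three instances. Then the regret of Algorithm 1 at $\beta$ is $\lesssim R_T^*+n_0$. In this sense it competes with a policy that is told both $\mathcal P_X$ and the three candidates.

To extract rates, consider the following conditions on all $a\in K_{\rm opt}$, with $\alpha,\sigma\in[0,1]$:

$$(\mathrm M_\alpha)\quad H_a(u)\le C_M\|u\|_1^{1+\alpha}\ \text{ for all }u,\qquad\qquad(\mathrm I_\sigma)\quad J_a(\rho)\ge c_J\,\rho^\sigma\ \text{ for }0<\rho\le1.$$

Condition $(\mathrm M_0)$ always holds. Condition $(\mathrm M_\alpha)$ follows from the margin condition $\mathbb P(|G_a(X)|\le y)\le C_My^\alpha$, whose usual form has $\alpha=1$.

Condition $(\mathrm I_\sigma)$ is geometric.

- It holds with $\sigma=0$ if the minima in (2.1) are bounded away from zero, by taking $q=\mathbb 1_{U_a}$. This covers any fixed instance whose context law has a Lebesgue density.
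- It holds with $\sigma=1$ if $\min_{\|w\|_0\le2s}\mathbb E(1-X^{\mathrm T}w)^2$ is bounded away from zero, by taking $q=\rho/(2b)$.
- It fails if the features include an intercept, since then $J_a\equiv0$.

**Corollary 3.1** (Sharp exponents). Assume $(\mathrm M_\alpha)$. Put $\kappa=\min\{\sigma(1+\alpha),(1-\delta)/\delta\}$ if $(\mathrm I_\sigma)$ is assumed, and $\kappa=(1-\delta)/\delta$ otherwise.

(i) Up to a factor depending on $C_M$ and $c_J$, Algorithm 1 satisfies
$$R_T\lesssim T^{\,1-\frac{1+\alpha}{2+\kappa}}+n_0 .$$

(ii) For every $\alpha,\sigma,\delta$, the minimax regret under these conditions is at least $c\,T^{1-(1+\alpha)/(2+\kappa)}$. This holds already for $K=d=s=2$, with absolute constants $c,b,h,\gamma,C_M,c_J$.

The optimal exponents of $T$ are therefore as follows.

| Contexts | No margin ($\alpha=0$) | Usual margin ($\alpha=1$) |
|---|---|---|
| $\sigma=0$ | $\frac12$ | $0$ |
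| $0<\sigma<1$ | $\min\{\frac{1+\sigma}{2+\sigma},\frac1{1+\delta}\}$ | $\min\{\frac{\sigma}{1+\sigma},\frac{1-\delta}{1+\delta}\}$ |
| $\sigma=1$ | $\min\{\frac23,\frac1{1+\delta}\}$ | $\min\{\frac12,\frac{1-\delta}{1+\delta}\}$ |
| Unrestricted, or with an intercept | $\frac1{1+\delta}$ | $\frac{1-\delta}{1+\delta}$ |

The lower bounds are stated under $(\mathrm M_\alpha)$. Their instances also satisfy the margin condition itself when $\sigma\ge\alpha/(1+\alpha)$, and in the last row.

The bottom left entry is the exponent of Kang and Kim (2023). The table also delimits the rate $O(T^{1/2+\epsilon})$ announced by Vu (2025). Exponent $1/2$ is attainable for every $\delta$ under $(\mathrm I_0)$, but no exponent below $1/(1+\delta)$ holds across the whole model.

**Corollary 3.2** (Inferior pulls are necessary). For each $\alpha\in[0,1]$, there is a family of two-armed, two-dimensional instances with a common context law, satisfying $(\mathrm M_\alpha)$ and $(\mathrm I_1)$, for which the following holds. Suppose that, on every instance of the family, a policy makes at most $M\ge1$ pulls with gap at least $1$, in expectation. Then on some instance

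$$R_T\ge c\,T\min\big\{M^{-1/2},\,T^{-\delta/(1+\delta)}\big\}^{1+\alpha}.$$

If $\delta<1/(2+\alpha)$, the optimal regret on this family is $\widetilde\Theta(T^{2/(3+\alpha)})$, and attaining it requires $M=\widetilde\Omega(T^{2/(3+\alpha)})$. Forced-sampling policies are designed to keep $M$ polylogarithmic. Any policy that does so has regret $\Omega(T^{(1-\alpha\delta)/(1+\delta)})$, whichever estimator it uses.

## A Technical Lemmas

The first lemma converts parameter errors into disagreement about gaps.

**Lemma A.1.** For all $\theta,\theta'\in\Theta^K$,

$$\mathbb ED_{\theta,\theta'}\le\sum_{j=1}^K\big\{H_j(8(\theta_j-\beta_j))+2H_j(8(\theta'_j-\beta_j))\big\}.$$

*Proof.* Fix $x$ and put $\Gamma_\theta=\max_j(8|x^{\mathrm T}(\theta_j-\beta_j)|-|G_j(x)|)_+$. We claim that, for every arm $a$,

$$\Delta_a^\theta\le2\Delta_a+\Gamma_\theta\qquad\text{and}\qquad\Delta_a\le2\Delta_a^\theta+\Gamma_\theta.\tag{A.1}$$

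Let $(\vartheta,\vartheta')$ be $(\theta,\beta)$ or $(\beta,\theta)$, and suppose that $\Delta_a^\vartheta>2\Delta_a^{\vartheta'}$. Let $j$ be a best arm under $\vartheta$, so $j\ne a$. Put $y=\max_{i\in\{a,j\}}|x^{\mathrm T}(\theta_i-\beta_i)|$. Then

$$\Delta_a^\vartheta\le\Delta_a^{\vartheta'}-\Delta_j^{\vartheta'}+2y,\qquad\text{so}\qquad\Delta_j^{\vartheta'}+\Delta_a^\vartheta/2<2y.$$

Hence the gaps of $a$ and $j$ are below $4y$ under both parameter lists. For distinct arms, $|G_a|$ and $|G_j|$ are at most $\max\{\Delta_a,\Delta_j\}$. Therefore $\Gamma_\theta\ge4y>\Delta_a^\vartheta$, which proves (A.1).

Apply the first inequality of (A.1) to $\theta$ and the second to $\theta'$. This gives $D_{\theta,\theta'}\le\Gamma_\theta+2\Gamma_{\theta'}$. Bound each maximum by a sum and take expectations. □

Whenever an epoch is completed, $T\ge n_0\ge\Lambda$, so $K,s,b\le T$. For each absolute constant $C$, the set $\Theta$ therefore has a $T^{-C}$-net in $\ell_1$ with log-cardinality $O(s\log(dT))$.

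**Lemma A.2.** Fix a completed epoch $k$. Let $\mathcal F$ consist of all functions $D_{\theta,\theta'}$ and $p_aq_{a,\mu}$ obtained as the parameter vectors range over $\Theta$, the intercepts over $[-2,2]$, and $\mu$ over $[0,6bn_k]$. With probability at least $1-T^{-3}$, every $f\in\mathcal F$ satisfies

$$\widehat{\mathbb E}_kf\le2\mathbb Ef+\omega/n_k\qquad\text{and}\qquad\mathbb Ef\le2\widehat{\mathbb E}_kf+\omega/n_k.$$

*Proof.* Each $f$ takes values in $[0,3b]$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,

$$|\widehat{\mathbb E}_kf-\mathbb Ef|\le\tfrac12\mathbb Ef+Cbz/n_k.$$

Since $p_aq_{a,\mu}=\min\{p_a,(\mu\varphi_a-p_a)_+\}$, all these functions are $T^{O(1)}$-Lipschitz in their parameters, uniformly over $\|x\|_\infty\le1$. Thus $\mathcal F$ has a $T^{-1}$-net in supremum norm with log-cardinality $O(Ks\log(dT))$. Take $z$ to be a large multiple of $Ks\log(dT)$ and apply a union bound. □

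The remaining two lemmas give lower bounds. Fix an arm $a$ and a vector $w$, and put $r(x)=1-x^{\mathrm T}w$. *Shifting by $y$* means subtracting $yw$ from the parameter of arm $a$. Throughout, $0<\eta\le n^{-\delta/(1+\delta)}$ and $\zeta=\eta/100$.

We hide a change of mean in rare outliers, as in Bubeck, Cesa-Bianchi and Lugosi (2013). The outliers cannot depend on the context, so they conceal a shift only to the extent that $x^{\mathrm T}w$ is close to $1$.

**Lemma A.3.** Let $\beta^\circ$ be any parameter list, with advantage $G_a^\circ$. Its shifts by $0$ and $\pm3\zeta$ can be given i.i.d. noise satisfying Assumption 2.2 so that the following holds. If a policy satisfies

$$\mathbb E\sum_{t\le n}\mathbb 1(a_t=a)\,r(X_t)^2\le2/\eta^2\tag{A.2}$$

on the unshifted instance, then on one of the other two instances

$$R_n\ge\frac{n\zeta}4\,\mathbb E\Big[|X^{\mathrm T}w|\,\mathbb 1\big(|G_a^\circ(X)|\le2\zeta|X^{\mathrm T}w|\big)\Big].$$

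*Proof.* Let $Z\sim N(0,1/16)$, and give every other arm this noise law. Under the shift $y\in\{0,\pm3\zeta\}$, give arm $a$ the noise $Z+S_y+y$. Here $S_y$ is independent of $Z$ and satisfies

$$\mathbb P(S_y=\pm96n\zeta)=\frac{1\mp y/(6\zeta)}{32n},\qquad\mathbb P(S_y=0)=1-\frac1{16n}.$$

Then $\mathbb ES_y=-y$, and the $L^{1+\delta}$-norm of $S_y$ is $6\zeta(16n)^{\delta/(1+\delta)}\le0.24$. The noise is therefore centered, with $L^{1+\delta}$-norm at most $0.25+0.24+0.03<1$.

The reward of arm $a$ at $x$ is $x^{\mathrm T}\beta_a^\circ+y\,r(x)+Z+S_y$. Let $y=\pm3\zeta$. By data processing, the Kullback–Leibler divergence from the unshifted reward law to the shifted one is at most

$$8y^2r(x)^2+\frac{\log(4/3)}{32n}.$$

Write $\mathbb P_y$ for the law of the first $n$ rounds. The chain rule and (A.2) give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm3\zeta})\le144\zeta^2/\eta^2+1/32\le1/8.$$

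By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P_{3\zeta}$ and $\mathbb P_{-3\zeta}$ is at most $1/2$.

Consider $x$ with $x^{\mathrm T}w\ne0$ and $|G_a^\circ(x)|\le2\zeta|x^{\mathrm T}w|$. The advantages of $a$ under the two shifts have opposite signs and magnitudes at least $\zeta|x^{\mathrm T}w|$. Pulling $a$ costs at least this amount in one instance, and not pulling it does so in the other.

Since $X_t$ is independent of the past, the two probabilities of pulling $a$ given $X_t=x$ differ by at most $1/2$. The two conditional regrets thus sum to at least $\zeta|x^{\mathrm T}w|/2$. Integrate over $x$ and sum over $t$. □

The next lemma chooses where to center the three instances. This choice absorbs the factor $L$ without any regularity of $\mathcal P_X$.

**Lemma A.4.** Let $\rho>0$ and $A\ge1$. Suppose that

(i) $H_a(A\eta w)\ge\rho$;

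(ii) $n\eta^2\,\mathbb E[qr^2]\le1$ for every $q:\mathbb R^d\to[0,1]$ with $\mathbb E[q\Delta_a]\le\rho$.

Then there are three shifts of $\beta$, by amounts at most $2A\eta$ in absolute value and with i.i.d. noise satisfying Assumption 2.2, such that every policy has $R_n\ge cn\rho/A^2$ on one of them.

*Proof.* Let $N=\lceil100A\rceil$. For $j\in[N]$, define

$$E_j=\big\{x:(j-1)\zeta|x^{\mathrm T}w|\le|G_a(x)|<j\zeta|x^{\mathrm T}w|\big\},\qquad m_j=\mathbb E\big[|X^{\mathrm T}w|\mathbb 1_{E_j}\big].$$

By (i), $\rho\le N\zeta\sum_jm_j$. Let $j$ be the *smallest* index with $m_j\ge m:=\rho/(N^2\zeta)$. Choose $\iota\in\{-1,1\}$ so that the part of $E_j$ on which $\iota G_a(x)/(x^{\mathrm T}w)\ge0$ contributes at least $m/2$ to $m_j$.

Let $\beta^\circ$ be the shift of $\beta$ by $\iota(j-2)_+\zeta$. On the selected part of $E_j$ we have $|G_a^\circ(x)|\le2\zeta|x^{\mathrm T}w|$. We use the three instances of Lemma A.3 centered at $\beta^\circ$. Their shifts from $\beta$ are at most $(N+1)\zeta\le2A\eta$ in absolute value.

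Put $E_{<j}=E_1\cup\dots\cup E_{j-1}$. The gaps under $\beta$ and $\beta^\circ$ satisfy

$$\Delta_a(x)\le N\Delta_a^\circ(x)+N\zeta|x^{\mathrm T}w|\mathbb 1_{E_{<j}}(x).\tag{A.3}$$

This is immediate on $E_{<j}$, and also when $j\le2$, since then $\beta^\circ=\beta$. In the remaining case $|G_a(x)|\ge(j-1)\zeta|x^{\mathrm T}w|$. The shift then preserves the sign of $G_a(x)$ and at least a fraction $1/(j-1)$ of its magnitude, which gives (A.3).

If a policy has $R_n\ge n\rho/N$ on the central instance, we are done. Otherwise, let $q(x)=n^{-1}\sum_{t\le n}\mathbb P(a_t=a\mid X_t=x)$ on that instance. Then $\mathbb E[q\Delta_a^\circ]\le\rho/N$. By (A.3) and the minimality of $j$,

$$\mathbb E[q\Delta_a]\le\rho+N^2\zeta m=2\rho.$$

Applying (ii) to $q/2$ proves (A.2). Lemma A.3 now gives $R_n\ge n\zeta m/8=n\rho/(8N^2)$ on one of the other two instances. □

## B Proofs of Main Results

In Sections B.1–B.4, the exponents hidden in $\lesssim$ do not depend on $C_2$.

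### B.1 Proof of Proposition 2.1

Condition on earlier epochs, and write $n=n_k$ and $\pi=\pi_{a,k}$. The pairs $(X_t,a_t)$, $t\in I_k$, are then i.i.d. and independent of the noise of this epoch.

*The Huber loss.* Let $m(y)=n^{-1}\sum_{t\in I_k}\mathbb E\ell_\tau(\varepsilon_{a,t}-y)$. Its derivative is Lipschitz, and $|m'(0)|\le1$ because $\mathbb E|\varepsilon_{a,t}|\le1$. By Markov's inequality, for almost every $|y|\le2b+2$,

$$m''(y)=\frac1n\sum_{t\in I_k}\mathbb P(|\varepsilon_{a,t}-y|\le\tau)\ge\frac12.$$

Hence $m'$ has a zero $c^*\in[-2,2]$, and $m(y)-m(c^*)\ge(y-c^*)^2/4$ for $|y|\le2b+2$.

Fix $(\theta,c)\in\Theta\times[-2,2]$. Put $f(x)=x^{\mathrm T}(\theta-\beta_a)+c-c^*$ and $Q=\mathbb E[\pi f^2]$. Then $|f|\le\tau$ and $|c^*+f|\le2b+2$. The difference $\mathcal L_{a,k}(\theta,c)-\mathcal L_{a,k}(\beta_a,c^*)$ is an average of independent variables, each bounded by $\tau^2$ and with second moment at most $\tau^2Q$. Its mean is

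$$\mathbb E\big[\pi\{m(c^*+f)-m(c^*)\}\big]\ge Q/4.$$

By Bernstein's inequality, with probability at least $1-e^{-z}$, the difference is at least

$$\frac Q4-\tau\sqrt{\frac{2Qz}n}-\frac{\tau^2z}n\ \ge\ \frac Q8-\frac{5\tau^2z}n.$$

Both $\mathcal L_{a,k}$ and $Q$ are $2\tau$-Lipschitz in $(\theta,c)$ for the $\ell_1$-norm. Take a union bound over a $T^{-1}$-net, with $z$ a large multiple of $s\log(dT)$. With probability at least $1-T^{-3}/2$, all pairs then satisfy

$$\mathcal L_{a,k}(\theta,c)-\mathcal L_{a,k}(\beta_a,c^*)\ge Q/8-\omega/n.$$

Thus $(\beta_a,c^*)$ satisfies the first inequality in (2.3), and every pair satisfying that inequality has $Q\le16\omega/n$.

*The truncated moments.* We have $\mathbb E(|Y_{a,t}|^{1+\delta}\mid X_t)\le4b^2$. Truncation at $\tau_k$ changes the conditional mean by at most $4b^2\tau_k^{-\delta}$. The truncated variable is bounded by $\tau_k$ and has second moment at most $4b^2\tau_k^{1-\delta}$. Our choice of $\tau_k$ gives

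$$\tau_k^{-\delta}=\tau_k/n=(\tau_k^{1-\delta}/n)^{1/2}=n^{-\delta/(1+\delta)}\ge n^{-1/2}.$$

Apply Bernstein's inequality to the $d$ coordinates of $g_{a,k}(0)$. Apply Hoeffding's inequality to the $d^2$ entries of $n^{-1}\sum_{t\in I_k}\mathbb 1(a_t=a)X_tX_t^{\mathrm T}$. Since $\|\theta\|_1\le b$, with probability at least $1-T^{-3}/2$,

$$\sup_{\theta\in\Theta}\big\|g_{a,k}(\theta)-\mathbb E[\pi XX^{\mathrm T}](\beta_a-\theta)\big\|_\infty\le\omega n^{-\delta/(1+\delta)}.$$

This proves the remaining assertions of (i) and (ii). □

### B.2 Proof of Proposition 2.2

Write $\|f\|_U^2=\mathbb E[f^2\mathbb 1_{U_a}]$, so that $\|X^{\mathrm T}u+v\|_U\le\sqrt K\lambda$. If $v\ne0$, then $-u/v$ is a competitor in (2.1). In all cases, therefore, $|v|\,\|r_a\|_U\le\sqrt K\lambda$. We use the identity

$$x^{\mathrm T}u+v=v\,r_a(x)+x^{\mathrm T}(u+vw_a).\tag{B.1}$$

Together with Assumption 2.3, it gives $\sqrt\gamma\,\|u+vw_a\|_2\le2\sqrt K\lambda$. The vector $u+vw_a$ is $4s$-sparse, which proves the first bound.

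The second bound follows from the triangle inequality for $\|\cdot\|_U$ and $\mathbb P(X\in U_a)\ge\gamma$. The third follows from the first and $\|w_a\|_1\le W$. Finally, (B.1) gives

$$|v|\,(\mathbb E[\pi r_a^2])^{1/2}\le\lambda+\|u+vw_a\|_1\lesssim\lambda.$$

Combining this with the third bound and $|r_a|\le1+W$ proves the fourth. □

### B.3 Proof of Proposition 3.1

Let $\mathcal E_k$ be the event that the conclusions of Proposition 2.1, for all arms, and of Lemma A.2 hold in epochs $0,\dots,k$. By a union bound, these events hold for all completed epochs with probability at least $1-1/T$. Steps 1 and 2 below use $\mathcal E_k$, and Step 3 uses $\mathcal E_{k+1}$.

*Step 1: Coverage.* By induction, $\beta\in\mathcal B_k$. If $\mathbb E[\pi_{a,k}XX^{\mathrm T}]\succeq(\gamma/K)I_d$, then every $u\in\mathcal B_{a,k}-\beta_a$ satisfies

$$\frac{\gamma}{2sK}\|u\|_1^2\le u^{\mathrm T}\mathbb E[\pi_{a,k}XX^{\mathrm T}]u\le2\omega n_k^{-\delta/(1+\delta)}\|u\|_1,\qquad\text{so}\qquad\|u\|_1\lesssim n_k^{-\delta/(1+\delta)}.\tag{B.2}$$

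In epoch $0$ this applies to every arm, because $K_{\rm opt}$ is nonempty. For large $C_2$, the choice of $n_0$ and the nesting of the sets give

$$\|\theta-\beta_a\|_1\le h/8\qquad\text{for all }a\in[K]\text{ and }\theta\in\mathcal B_{a,k}.\tag{B.3}$$

The greedy arm on $U_a$ is therefore $a$. Consequently,

$$\pi_{a,k+1}\ge\max\{q_a,\mathbb 1_{U_a}\}/K\qquad(a\in K_{\rm opt}).\tag{B.4}$$

Thus (B.2) and Proposition 2.2 apply to these arms in every epoch.

*Step 2: The budget is spent efficiently.* Write $n=n_k$ and $\bar\rho=\rho_k+1/n$. Lemma A.2 gives

$$\frac{\rho_k}2+\frac{5\omega}{2n}\le\widehat\rho_k\le2\rho_k+\frac{4\omega}n,\qquad\mathbb E[p_aq_a]\le4\rho_k+\frac{9\omega}n.\tag{B.5}$$

We claim that every $q:\mathbb R^d\to[0,1]$ with $\mathbb E[q\Delta_a]\le\bar\rho$ satisfies

$$\mathbb E[q\varphi_a]\le41\,\mathbb E[q_a\varphi_a].\tag{B.6}$$

If the algorithm selects $\mu=6bn$, then $q_a\equiv1$ and the claim is clear. Otherwise, continuity in $\mu$ gives $\widehat{\mathbb E}_k[p_aq_a]=\widehat\rho_k$. Then $\mu>0$, and Lemma A.2 and (B.5) yield $\mathbb E[p_aq_a]\ge\bar\rho/4$.

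Since $\Delta_a^{\widehat\beta}\le4\Delta_a+D_{\widehat\beta,\beta}$, we also have $\mathbb E[qp_a]\le5\bar\rho$. By construction, $\mu\varphi_a\le2p_a$ wherever $q_a<1$, and $p_a\le\mu\varphi_a$ wherever $q_a>0$. Hence

$$\mathbb E[q\varphi_a]\le\mathbb E[q_a\varphi_a]+\frac{10\bar\rho}\mu\le\mathbb E[q_a\varphi_a]+\frac{40}\mu\mathbb E[p_aq_a]\le41\,\mathbb E[q_a\varphi_a].$$

*Step 3: The resulting accuracy.* Let $\chi_k$ be the $\ell_1$-diameter of $\mathcal B_{a,k}$. Put $u=\widehat\beta_a-\widetilde\beta_a$ and $v=\widehat c_a-\widetilde c_a$, using the pairs chosen after epoch $k$. Proposition 2.1 gives $\mathbb E[\pi_{a,k}(X^{\mathrm T}u+v)^2]\le64\omega/n$. By Proposition 2.2, (B.1) and $\varphi_a\ge1/n$,

$$v^2r_a^2\lesssim\varphi_a\lesssim v^2r_a^2+1/n,\qquad\chi_{k+1}\le\chi_k=\|u\|_1\lesssim|v|+n^{-1/2}.$$

Insert the bounds on $\varphi_a$ into (B.6), use (B.4), and take the supremum over $q$. This gives

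$$v^2J_a(\bar\rho)\lesssim v^2\,\mathbb E[\pi_{a,k+1}r_a^2]+1/n.\tag{B.7}$$

Propositions 2.1 and 2.2, applied to two pairs attaining the diameter in epoch $k+1$, give

$$\chi_{k+1}^2\,\mathbb E[\pi_{a,k+1}r_a^2]\lesssim1/n.\tag{B.8}$$

If $|v|>n^{-1/2}$, then $\chi_{k+1}\lesssim|v|$. Multiplying (B.7) by $\chi_{k+1}^2/v^2$ and using (B.8) shows that $\chi_{k+1}^2J_a(\bar\rho)\lesssim1/n$. If $|v|\le n^{-1/2}$, the same bound follows from $\chi_{k+1}\lesssim n^{-1/2}$ and $J_a\le(1+W)^2$.

Together with (B.2) in epoch $k+1$, this proves $\chi_{k+1}\lesssim\eta_a(n_{k+1},\bar\rho)$. □

### B.4 Proof of Theorem 3.1

Epochs $0$ and $1$ cost at most $6bn_0$, so we may assume $T>3n_0$. We first show that, on $\mathcal E_k$, every completed epoch $k\ge1$ satisfies

$$\rho_k\le3K(\Phi_T+1)/n_k.\tag{B.9}$$

Write $n=n_k$. If $\rho_{k-1}\le\Phi_T/n$, then (B.9) follows from $\rho_k\le\rho_{k-1}$. Suppose instead that $\rho_{k-1}>\Phi_T/n$, and fix $a\in K_{\rm opt}$. By (2.2), there is $\rho\ge0$ with

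$$\rho+H_a\big(L\eta_a(n,\rho)w_a\big)\le(\Phi_T+1)/n.$$

In particular, $\rho\le\rho_{k-1}+1/n_{k-1}$. By Section B.3, the diameter of $\mathcal B_{a,k}$ is $\lesssim\eta_a(n,\rho)$.

Let $\theta\in\mathcal B_{a,k}$. Since $\eta_a(n,\rho)\ge n^{-1/2}/(1+W)$, Propositions 2.1 and 2.2 give a decomposition

$$\theta-\beta_a=-vw_a+\xi,\qquad|v|\lesssim\eta_a(n,\rho),\qquad\|\xi\|_1\lesssim n^{-1/2}.$$

For large $C_2$, we have $16|v|\le L\eta_a(n,\rho)$, and $16\xi$ lies in the convex hull of the vectors $\pm Ln^{-1/2}e_l$. As $H_a$ is convex and even,

$$H_a(8(\theta-\beta_a))\le\tfrac12H_a\big(L\eta_a(n,\rho)w_a\big)+\tfrac12\max_lH_a(Ln^{-1/2}e_l)\le(\Phi_T+1)/n.$$

For $a\in K_{\rm sub}$, the left side is zero by (B.3). Lemma A.1 now proves (B.9).

The event $\mathcal E_k$ is determined before epoch $k+1$ starts. For every arm, $\Delta_a\le4\Delta_a^{\widehat\beta}+D_{\beta,\widehat\beta}$, and the greedy arm has estimated gap zero. By (B.5), on $\mathcal E_k$ the conditional expected regret of a round in epoch $k+1$ is at most

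$$\rho_k+\frac4K\sum_a\mathbb E[p_aq_a]\le17\rho_k+\frac{36\omega}{n_k}.$$

Rounds in which the relevant event fails contribute at most $2b$ in total. Summing over the epochs and using (B.9), we obtain

$$R_T\le6bn_0+2b+2\{51K(\Phi_T+1)+36\omega\}\log_2T.$$

Since $(K+\omega)\log T\le n_0$ for large $C_2$, the theorem follows. □

### B.5 Proof of Theorem 3.2

We may assume $\Phi_a(n)>0$, since otherwise three copies of $\beta$ with $N(0,1/16)$ noise suffice.

Suppose the maximum in (2.2) equals $H_a(Ln^{-1/2}e_l)$. Apply Lemma A.4 with

$$w=e_l,\qquad\eta=\tfrac12n^{-1/2},\qquad A=2L,\qquad\rho=\Phi_a(n)/n.$$

Its first hypothesis holds with equality, and its second holds because $|r|\le2$.

Otherwise, the infimum in (2.2) equals $\Phi_a(n)/n$. Apply Lemma A.4 with

$$w=w_a,\qquad\rho=\Phi_a(n)/(2n),\qquad\eta=\eta_a(n,\rho),\qquad A=L.$$

The first hypothesis follows from $\rho+H_a(L\eta w_a)\ge2\rho$. The second follows from $n\eta^2J_a(\rho)\le1$.

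In either case, every policy has $R_T\ge R_n\ge c\Phi_a(n)/L^2$ on one of the three instances. The perturbations are $2s$-sparse and have $\ell_1$-norm at most

$$2LWn^{-\delta/(1+\delta)}\le2Wh/L\le h/2.$$

Each advantage therefore changes by at most $h/2$. An arm in $K_{\rm sub}$ keeps an advantage below $-h/2$, and an arm $j\in K_{\rm opt}$ keeps an advantage above $h/2$ on $U_j$. This proves (ii). □

### B.6 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1(i).* By $(\mathrm M_\alpha)$, the first term inside the maximum in (2.2) is $\lesssim n^{-(1+\alpha)/2}$. Taking $\rho=0$ shows that the second is $\lesssim n^{-(1+\alpha)\delta/(1+\delta)}$.

Under $(\mathrm I_\sigma)$ we may instead take $\rho=n^{-(1+\alpha)/(2+\sigma(1+\alpha))}$. Then $(n\rho^\sigma)^{-(1+\alpha)/2}=\rho$, so the second term is $\lesssim\rho$. Hence $\Phi_a(n)\lesssim n^{1-(1+\alpha)/(2+\kappa)}$. The exponent is nonnegative, so Theorem 3.1 gives the claim.

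*Proof of Corollary 3.1(ii).* Take $\beta_1=(-y,1)$ with $|y|\le1/8$, and $\beta_2=0$. Set $b=2$ and $h=1/4$. Let $V$ be uniform on $(0,1)$, with the convention $V^{1/0}=0$. Let $\mathcal P_X$ be the equal mixture of

(A) the uniform law on the five points $(1,\pm1)$, $(1,\pm\frac12)$ and $(0,-1)$;

(B) the law of $(1,V^{1/\alpha})$;

(C) the law of $(0,-V^{(1-\sigma)/\sigma})$.

Here $G_1(x)=x_2-yx_1=-G_2(x)$. We check the conditions uniformly in $y$.

The set $U_1$ contains $(1,1)$ and $(1,\frac12)$, and $x_1=1$ almost surely on $U_1$. The set $U_2$ contains the other three atoms of (A), which are not collinear. Assumption 2.3 therefore holds with an absolute $\gamma$, and $J_2(0)$ is at least a positive absolute constant. Moreover, $w_1=e_1$ and $r_1(x)=\mathbb 1(x_1=0)$ on the support.

If $\|u\|_1\le3/8$, components (A) and (C) contribute nothing to $H_a(u)$. Component (B) contributes at most

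$$\|u\|_1\,\mathbb P\big(|V^{1/\alpha}-y|\le\|u\|_1\big)\le2\|u\|_1^{1+\alpha}.$$

For larger $u$, use $H_a(u)\le\|u\|_1$. This proves $(\mathrm M_\alpha)$.

The gaps at contexts with $x_1=0$ do not depend on $y$. We claim that

$$\rho^\sigma/3\le J_1(\rho)\le2\rho^\sigma\qquad(0<\rho\le1).\tag{B.10}$$

For $\sigma=0$, this holds because (C) has gap zero. For $\sigma>0$, let $F$ be the event that the context is drawn from (C) with $V\le\rho^\sigma$. The rule $q(x)=\mathbb P(F\mid X=x)$ has information $\rho^\sigma/3$ and cost at most $\rho$. Outside $F$, every context with $x_1=0$ has gap at least $\rho^{1-\sigma}$, so a budget of $\rho$ buys at most $\rho^\sigma$ further information. This proves (B.10), and hence $(\mathrm I_\sigma)$.

Apply Lemma A.4 at $y=0$, with $a=1$, $w=e_1$, $A=1$, $n=T$ and

$$\eta=\tfrac1{16}T^{-1/(2+\kappa)},\qquad\rho=\eta^{1+\alpha}/6.$$

We have $\eta\le T^{-\delta/(1+\delta)}$ because $\kappa\le(1-\delta)/\delta$. The two hypotheses follow from

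$$H_1(\eta e_1)\ge\tfrac13\mathbb E(\eta-V^{1/\alpha})_+=\frac{\eta^{1+\alpha}}{3(1+\alpha)}\ge\rho,\qquad T\eta^2J_1(\rho)\le2T\eta^{2+\kappa}\le1.$$

The resulting shifts are at most $2\eta\le1/8$, so all three instances belong to the family. On one of them, $R_T\ge cT\rho$, which is the claimed order.

For the case without $(\mathrm I_\sigma)$, condition the context law on $x_1=1$. Then $J_1\equiv0$, and the same argument applies with $\kappa=(1-\delta)/\delta$. □

*Proof of Corollary 3.2.* Use the family above with $\sigma=1$, allowing all noise laws that satisfy Assumption 2.2. On the support of $\mathcal P_X$, the function $r_1$ is the indicator of $(0,-1)$, where arm $1$ has gap $1$. Thus (A.2) holds at $y=0$ with $n=T$, $w=e_1$ and

$$\eta=\min\{M^{-1/2},T^{-\delta/(1+\delta)}\}.$$

The shifts $\pm3\zeta$ stay in the family. By Lemma A.3 and component (B), one of them has

$$R_T\ge\frac{T\zeta}4\cdot\frac{(2\zeta)^\alpha}3\ge cT\eta^{1+\alpha}.\qquad\square$$

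## References

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* **39** 967–997.

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research* **68** 276–294.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* **59** 7711–7717.

Carroll, R. J. and Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. *The American Statistician* **42** 285–287.

Gaucher, S., Carpentier, A. and Giraud, C. (2022). The price of unfairness in linear bandits with biased feedback. *arXiv:2203.09784*.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* **3** 230–261.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* **35** 715–743.

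Hao, B., Lattimore, T. and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *arXiv:1910.06996*.

Kang, M. and Kim, G.-S. (2023). Heavy-tailed linear bandit with Huber regression. In *Uncertainty in Artificial Intelligence*, PMLR **216** 1027–1036.

Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *Artificial Intelligence and Statistics*, PMLR **54** 728–737.

Shao, H., Yu, X., King, I. and Lyu, M. R. (2018). Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *arXiv:1810.10895*.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* **115** 254–265.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. *arXiv:2611.27983*.

Tajdini, A., Scarlett, J. and Jamieson, K. (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. *arXiv:2506.04775*.

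Vu, T. (2025). High-dimensional sparse linear contextual bandits with heavy-tailed rewards. Manuscript.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statistica Sinica* **31** 2153–2177.

Wen, S., Li, Y. and Zheng, Z. (2026). GRAB: Risk-aware online decision making with high-dimensional covariates. *arXiv:2612.19912*.

Zhong, H., Huang, J., Yang, L. F. and Wang, L. (2021). Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. *arXiv:2110.13876*.
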